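# The Size of Nonsingular Reformulations of the Generalized Complementarity Problem over a Polyhedral Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing Newton methods for the generalized complementarity problem usually use one NCP-function for each facet of the cone. We ask what other reformulations can achieve if their Newton matrices must be nonsingular for all positive definite data. For a pointed, full-dimensional closed convex cone we prove two characterizations. First, consider reformulations with homogeneous linear coupling equations that are strictly feasible and admit strict complementarity at a dense set of points of the cone. The least number of smoothed Fischer–Burmeister functions in such a reformulation is exactly the extension complexity of the cone. For matrix-valued functions, the least total order is its semidefinite extension complexity. Thus the matching cone needs exponential size in this class, although it has an equivalent reformulation of polynomial size. Second, allow arbitrary $C^1$ coupling equations and any number of scalar Fischer–Burmeister functions, with no strict feasibility or strict complementarity assumption. Then all generalized Jacobians at a solution located at the apex can be made nonsingular, for all positive definite data, if and only if the cone is simplicial.

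## 1. Introduction

Let $K\subset R^n$ be a proper cone, that is, a closed convex pointed cone with nonempty interior. Put
$$K^\circ=\{v\mid u^Tv\ge0\ \text{for all }u\in K\},\qquad \Gamma=\{(u,v)\in K\times K^\circ\mid u^Tv=0\}.$$
Given $C^1$ maps $F,G:R^n\to R^n$, the generalized complementarity problem (GCP) asks for $x$ with $(F(x),G(x))\in\Gamma$.

For $K=\{u\mid Au\ge0\}$, many methods [1–3] describe $\Gamma$ by
$$a=Au,\qquad v=A^Tb,\qquad 0\le a\perp b\ge0, \tag{1}$$
and replace the complementarity conditions by equations or a merit function. Ma, Sheng, and Yin [1] use the following smoothing of the Fischer–Burmeister function [4]:
$$\phi(\mu,a,b)=\begin{cases}a+b-\sqrt{a^2+b^2},&\sqrt{a^2+b^2}\ge\mu,\\ a+b-\dfrac{a^2+b^2}{2\mu}-\dfrac\mu2,&\sqrt{a^2+b^2}<\mu.\end{cases} \tag{2}$$
Their analysis, like most in this area, rests on two properties. The Newton matrices should be nonsingular for $\mu>0$ whenever $G'(x)F'(x)^{-1}$ is positive definite. For superlinear convergence, the generalized Jacobians at the solution should be nonsingular too.

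System (1) has two drawbacks. It may have exponentially many rows, and the second property fails when the active rows are linearly dependent; see [5], and [6] for recent work on this difficulty. Are these drawbacks of (1), or of every reformulation by NCP-functions?

The natural way to shrink (1) is to write $K$ as a projection of a cone with fewer facets. The limits of that device are known from the work of Yannakakis [7], Gouveia, Parrilo, and Thomas [8], and Rothvoss [9]. They do not apply to general reformulations, because complementarity conditions are nonconvex. The closest work we know concerns neural networks, whose gates are scalar complementarity conditions. Hertrich and Loho [10] bounded the size of input-convex networks from below by extension complexity, but unrestricted networks escape this bound [11, 12].

In this paper we show that nonsingularity itself imposes the following limits.

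* Among reformulations with homogeneous linear coupling equations that satisfy the nonsingularity, strict feasibility, and strict complementarity conditions of Assumption 3, the least size equals the extension complexity of $K$ (Theorem 6). No convexity or primal–dual structure is assumed of the reformulation. The theorem also covers matrix-valued complementarity functions and nonpolyhedral cones.
* Among all reformulations by scalar Fischer–Burmeister functions and $C^1$ equations, the second property can hold at the apex for all positive definite data only if $K$ is simplicial (Theorem 10). For linear coupling equations and the smoothing (2), the first property already forces $K$ to be simplicial.

Section 2 defines reformulations and describes their Newton matrices. Sections 3 and 4 prove the two theorems, and Section 5 concludes.

We use the following notation. $S$ is a space of block diagonal symmetric $s\times s$ matrices with fixed block sizes, each at most $m$, with the trace inner product. For $m=1$ we identify $S$ with $R^s$. We write $X\circ Y=XY+YX$. A pair $a,b\in S$ is *complementary* if $a,b\succeq0$ and $ab=0$, and *strictly complementary* if also $a+b\succ0$. "Linear" always means homogeneous linear. A cone is *simplicial* if it is generated by a basis of $R^n$.

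## 2. Preliminaries

**Definition 1.** A *reformulation of $K$ of order $s$* is a $C^1$ map
$$h:R^n\times R^n\times S\times S\times R^t\to R^{n+t}\times S$$
such that $(u,v)\in\Gamma$ if and only if $h(u,v,a,b,y)=0$ for some $y$ and some complementary pair $(a,b)$. We then call $p=(u,v,a,b,y)$ a *representative* of $(u,v)$.

The map $h$ depends only on $K$, as in (1), and $t$ is unrestricted. For $m=1$, the order is the number of NCP-functions.

The smoothed Fischer–Burmeister function is
$$\Phi(\mu,a,b)=a+b-(a^2+b^2+2\mu^2I)^{1/2}.$$
The zeros of $\Phi(0,\cdot,\cdot)$ are the complementary pairs [13]. Hence the GCP is equivalent to the square system
$$H(z):=\begin{pmatrix}e^\mu-1\\ \Phi(\mu,a,b)\\ h(F(x),G(x),a,b,y)\end{pmatrix}=0,\qquad z=(\mu,x,a,b,y). \tag{3}$$

Call $(X,Y)\in S\times S$ *admissible* if $X$, $Y$, and $X\circ Y$ are positive definite. The next lemma is essentially known; compare [13].

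**Lemma 2.** *(i) As the base point ranges over all points with $\mu>0$, the kernels of the derivative of $\Phi$ with respect to $(a,b)$ are exactly the solution spaces of*
$$X\circ a'+Y\circ b'=0,\qquad (X,Y)\ \text{admissible}. \tag{4}$$
*(ii) Every nonzero solution of (4) has $\langle a',b'\rangle<0$.*

*Proof.* Put $W=(a^2+b^2+2\mu^2I)^{1/2}$, $X=W-a$, and $Y=W-b$. Monotonicity of the square root gives $X,Y\succ0$. Differentiating $W^2$ gives $W\circ d\Phi=X\circ da+Y\circ db$. The identity
$$W^2-(W-X)^2-(W-Y)^2=X\circ Y-(W-X-Y)^2$$
shows that $X\circ Y\succ0$. Conversely, for admissible $(X,Y)$ and small $\mu>0$, set $W=X+Y+(X\circ Y-2\mu^2I)^{1/2}$, $a=W-X$, and $b=W-Y$. The same identity shows that this point produces $(X,Y)$.

For (ii), write $a'=Y\circ Z$. If $Z=0$, then $a'=b'=0$. Otherwise
$$-\langle a',b'\rangle=\langle X\circ Z,Y\circ Z\rangle=2\operatorname{tr}(XZYZ)+\operatorname{tr}(Z(X\circ Y)Z)>0.\qquad\square$$

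**Assumption 3.** The reformulation $h$ is linear and has the following properties.

* **(A1)** If $F(x)=x$ and $G(x)=Mx$ with $M$ symmetric positive definite, then $H'(z)$ is nonsingular whenever $\mu>0$.
* **(A2)** The equation $h=0$ has a solution with $a,b\succ0$.
* **(A3)** For a dense set of $u\in K$, the pair $(u,0)$ has a strictly complementary representative.

Condition (A2) is necessary for a smoothing path to exist, since $\Phi(\mu,a,b)=0$ with $\mu>0$ implies $a,b\succ0$. Condition (A3) concerns the easiest solutions, those where $F(x)$ is interior to $K$ and the GCP is locally the equation $G(x)=0$. It asks that $H$ be smooth at some representative of a dense set of them.

**Lemma 4.** *For linear $h$, (A1) is equivalent to the following statement: every nonzero $p\in\ker h$ whose components $(a,b)$ solve some equation (4) satisfies*
$$(u,v)\ne0,\qquad u^Tv\le0. \tag{5}$$
*In that case $H'(z)$ is nonsingular whenever $\mu>0$ and $G'(x)F'(x)^{-1}$ is positive definite.*

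*Proof.* A null vector of $H'(z)$ has zero $\mu$-component. By Lemma 2(i), null vectors correspond to those $p\in\ker h$ that solve (4) and satisfy $v=Mu$, where $M=G'(x)F'(x)^{-1}$. If $M$ is positive definite, $v=Mu$ contradicts (5). If (5) fails, then $v=Mu$ for some symmetric positive definite $M$. $\square$

The next lemma shows that certain secant directions are tangent directions of the smoothing equations. It will turn (A1) into a global inequality.

**Lemma 5.** *Let $(\bar a,\bar b)$ be strictly complementary. Let $a,b\in S$, with $b$ positive definite on the range of $\bar a$ and $a$ positive definite on the range of $\bar b$. Then, for all large $\tau$, the pair $(a-\tau\bar a,\ b-\tau\bar b)$ solves some equation (4).*

*Proof.* For $m=1$ this only says that $a_i-\tau\bar a_i$ and $b_i-\tau\bar b_i$ have opposite signs. In general, we treat each block separately. In a suitable orthonormal basis,
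$$\bar a=\operatorname{diag}(\bar a_1,0),\qquad \bar b=\operatorname{diag}(0,\bar b_2),$$
where $\bar a_1,\bar b_2,b_{11},a_{22}\succ0$ and either part may be empty. Put $\varepsilon=1/\tau$ and look for
$$X=\begin{pmatrix}\varepsilon X_1&\varepsilon X_3\\ \varepsilon X_3^T&X_2\end{pmatrix},\qquad Y=\begin{pmatrix}Y_1&\varepsilon Y_3\\ \varepsilon Y_3^T&\varepsilon Y_2\end{pmatrix}.$$
The equation $X\circ(a-\tau\bar a)+Y\circ(b-\tau\bar b)=0$ is linear in the six unknown matrices, with coefficients affine in $\varepsilon$. At $\varepsilon=0$ it reads
$$X_1\circ\bar a_1=Y_1\circ b_{11},\qquad Y_2\circ\bar b_2=X_2\circ a_{22},\qquad \bar a_1X_3+Y_3\bar b_2=a_{12}X_2+Y_1b_{12}. \tag{6}$$
This system has full row rank, as the unknowns $X_1,Y_2,X_3$ show. So each of its solutions is a limit of solutions as $\varepsilon\downarrow0$.

Choose $V_1,V_2\succ0$ with $V_1\bar a_1V_1=b_{11}$ and $V_2a_{22}V_2=\bar b_2$. For $\kappa>0$ set
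$$X_1=V_1,\quad Y_1=V_1^{-1},\quad X_2=\kappa V_2,\quad Y_2=\kappa V_2^{-1},\quad X_3=-\kappa V_1Y_3V_2.$$
The first two equations of (6) hold. The third determines $Y_3$ if $\kappa$ is fixed small enough, since $Y_3\mapsto Y_3\bar b_2-\kappa\bar a_1V_1Y_3V_2$ is then invertible.

Take solutions that converge to this one as $\varepsilon\downarrow0$. Schur complements show that $X,Y\succ0$ for small $\varepsilon$. Moreover,
$$\varepsilon^{-1}X\circ Y\to\begin{pmatrix}X_1\circ Y_1&Y_1X_3+Y_3X_2\\ (Y_1X_3+Y_3X_2)^T&X_2\circ Y_2\end{pmatrix}=\begin{pmatrix}2I&0\\0&2\kappa^2I\end{pmatrix}.$$
Thus $(X,Y)$ is admissible for small $\varepsilon$. $\square$

## 3. Nonsingular Newton Matrices and Extension Complexity

An *extended formulation* of $K$ of order $s$ is a description
$$K=\{Py\mid \mathcal Ay\succeq0\}, \tag{7}$$
with linear maps $P:R^t\to R^n$ and $\mathcal A:R^t\to S$. Additional linear equations can be absorbed by restricting $y$ to a subspace. Let $\operatorname{xc}_m(K)$ be the least order possible with blocks of size at most $m$, or $\infty$ if there is no such description. Then $\operatorname{xc}_1$ is the linear extension complexity and $\operatorname{xc}_\infty$ is the semidefinite one.

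**Theorem 6.** *Let $K$ be a proper cone and $1\le m\le\infty$. The least order of a reformulation of $K$ that has blocks of size at most $m$ and satisfies Assumption 3 equals $\operatorname{xc}_m(K)$. In particular, no such reformulation exists if $\operatorname{xc}_m(K)=\infty$.*

*Proof. Upper bound.* This part uses standard facial reduction and conic duality. Take (7) of least order. Since $K$ has interior points, $P$ is surjective. Since $K$ is pointed, $\ker\mathcal A\subset\ker P$, so we may assume that $\mathcal A$ is injective.

Let $\mathcal Ay_0\succeq0$ have maximal rank. Its range contains the range of every $\mathcal Ay\succeq0$. If it were singular, restricting to that range would lower the order. Hence $\mathcal Ay_0\succ0$.

Suppose that $Py_1=0$ and $0\ne\mathcal Ay_1\succeq0$. If $\mathcal Ay$ is positive semidefinite on $\ker(\mathcal Ay_1)$, then $\mathcal A(y+\varepsilon y_0+\tau y_1)\succ0$ for each $\varepsilon>0$ and all large $\tau$. So $Py\in K$, because $K$ is closed. Compressing the constraint to $\ker(\mathcal Ay_1)$ would therefore lower the order.

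Thus $\mathcal A(\ker P)$ contains no nonzero positive semidefinite matrix. By separation, it is orthogonal to some $b_0\succ0$, and then $\mathcal A^*b_0=P^Tv_0$ for some $v_0$.

Define
$$h(u,v,a,b,y)=(u-Py,\ \ P^Tv-\mathcal A^*b,\ \ a-\mathcal Ay).$$
Since $\mathcal Ay_0\succ0$, conic duality gives
$$K^\circ=\{v\mid P^Tv=\mathcal A^*b\ \text{for some }b\succeq0\}. \tag{8}$$
On $\ker h$ we have $u^Tv=\langle a,b\rangle$, so $h$ is a reformulation. Also, $a=b=0$ forces $p=0$ on $\ker h$. Lemmas 2(ii) and 4 now give (A1). The points $y_0$ and $b_0$ give (A2). The points $Py$ with $\mathcal Ay\succ0$ are dense in $K$, and taking $b=0$ for them gives (A3).

Equation (8) also shows that $\operatorname{xc}_m(K^\circ)\le\operatorname{xc}_m(K)$. Exchanging $K$ and $K^\circ$, we see that the two are equal.

*Lower bound.* Let $h$ have order $s$ and satisfy Assumption 3. Let $p^0\in\ker h$ be given by (A2). For a strictly complementary representative $\bar p=(\bar u,0,\bar a,\bar b,\bar y)$, put
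$$T(\bar p)=\{p\in\ker h\mid b\succeq0\text{ on }\operatorname{range}\bar a,\ \ a\succeq0\text{ on }\operatorname{range}\bar b\}.$$
We first show that
$$\bar u^Tv\ge0\qquad\text{for all }p\in T(\bar p). \tag{9}$$
Suppose that both inequalities defining $T(\bar p)$ are strict at $p$. Lemmas 4 and 5, applied to $p-\tau\bar p$, give $(u-\tau\bar u)^Tv\le0$ for all large $\tau$. Hence $\bar u^Tv\ge0$. For general $p$, apply this to $p+\varepsilon p^0$ and let $\varepsilon\downarrow0$.

Now fix one such $\bar p$. We claim that
$$K^\circ=\{v\mid (u,v,a,b,y)\in T(\bar p)\ \text{for some }u,a,b,y\}. \tag{10}$$
If $v\in K^\circ$, any representative of $(0,v)$ belongs to $T(\bar p)$.

Conversely, let $p\in T(\bar p)$ and $\varepsilon>0$. By strict complementarity, $\ker\bar a=\operatorname{range}\bar b$ and $\ker\bar b=\operatorname{range}\bar a$. So both matrix components of $p+\varepsilon p^0+\tau\bar p$ are positive definite for large $\tau$. This point then belongs to $T(p')$ for *every* strictly complementary representative $p'$ of a pair $(u',0)$. Its $v$-component is $v+\varepsilon v^0$, which lies in $K^\circ$ by (9) and (A3). Letting $\varepsilon\downarrow0$ proves (10).

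The matrix inequalities in (10) have total order $\operatorname{rank}\bar a+\operatorname{rank}\bar b=s$ and blocks of size at most $m$. Therefore $\operatorname{xc}_m(K)=\operatorname{xc}_m(K^\circ)\le s$. $\square$

For $m=1$, the same proof applies to any smoothing function whose partial derivatives in $a$ and $b$ are positive and, for fixed $\mu$, attain every positive ratio. The Chen–Harker–Kanzow–Smale function is an example.

The *matching cone* and the *cut cone* below are the cones generated by $\{1\}\times Q$, where $Q$ is the matching polytope or the cut polytope of the complete graph on $k$ vertices.

**Corollary 7.** *For reformulations satisfying Assumption 3, the following hold.*

1. *The matching cone needs $2^{\Omega(k)}$ scalar NCP-functions.*
2. *The cut cone needs order $2^{\Omega(k^{2/13})}$, whatever the block sizes.*
3. *The cone of $3\times3$ positive semidefinite matrices has no reformulation with blocks of size at most two.*
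4. *The cone of $k\times k$ copositive matrices, $k\ge5$, has no reformulation with any block sizes.*

*Proof.* An extended formulation of the cone over a polytope gives one of the polytope, of the same order. The matching polytope has linear extension complexity $2^{\Omega(k)}$ [9]. The cut polytope has semidefinite extension complexity $2^{\Omega(k^{2/13})}$ [14]. The cone in part 3 has $\operatorname{xc}_2=\infty$ [15], and the cone in part 4 has $\operatorname{xc}_\infty=\infty$ [16]. Apply Theorem 6. $\square$

The preprint [17] gives an exponential bound on the semidefinite extension complexity of the perfect matching polytope. With that result, part 1 extends to all block sizes.

Equivalence to the GCP alone does not imply these bounds, as a standard binary encoding shows.

**Proposition 8.** *The matching cone has a linear reformulation with $m=1$ whose order is polynomial in $k$.*

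*Proof.* By Edmonds' description of the matching polytope [18], $K$ and $K^\circ$ are generated by integer vectors that have entries of absolute value at most $k$ and can be recognized in polynomial time. By Carathéodory's theorem, $(u,v)\in\Gamma$ if and only if
$$u=\sum_{i=1}^n\alpha_iu^i,\qquad v=\sum_{j=1}^n\alpha'_jv^j,\qquad \alpha,\alpha'\ge0,$$
where the $u^i$ and $v^j$ are generators or zero and all $(u^i)^Tv^j$ vanish.

A Boolean circuit of polynomial size checks these conditions on the digits of the $u^i$ and $v^j$. So they can be written as polynomially many inequalities $E\xi\le c$ in binary variables $\xi$. Introduce $\tau\ge0$ and impose instead
$$0\le\xi_l\perp\tau-\xi_l\ge0,\qquad E\xi\le\tau c,\qquad 0\le\alpha_i,\alpha'_j\le\tau.$$
For $\tau>0$, the product of $\alpha_i$ with the digit $\xi_l/\tau$ is $\min\{\alpha_i,\xi_l\}$, and likewise for $\alpha_j'$. Thus $u$ and $v$ are linear combinations of such minima. For $\tau=0$ these combinations give $(u,v)=0$.

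Each minimum and each inequality costs one complementary pair. Unused variables or trivial equations make the system square. $\square$

*Remark 9.* The proof of Theorem 6 uses (A3) in an essential way. For $K=R_+$, the reformulation
$$h=(a_1-u,\ \ b_1-b_2-v,\ \ a_2-b_2)$$
satisfies (A1) and (A2). Yet $h=0$ and $a,b\ge0$ do not imply $v\ge0$. We do not know whether the bound $s\ge\operatorname{xc}_m(K)$ holds without (A3).

## 4. Nonsingular Generalized Jacobians

In this section $m=1$, and Assumption 3 is not imposed. Put
$$H_0(x,a,b,y)=\big(\Phi(0,a,b),\ h(F(x),G(x),a,b,y)\big),$$
and let $\partial$ denote Clarke's generalized Jacobian.

**Theorem 10.** *For a proper cone $K$, the following are equivalent.*

1. *$K$ is simplicial.*
2. *$K$ has a linear reformulation that satisfies (A1) when $\Phi$ is replaced componentwise by the function (2).*
3. *$K$ has a $C^1$ reformulation, and $(0,0)$ has a representative $p^*=(0,0,a^*,b^*,y^*)$, such that all elements of $\partial H_0(0,a^*,b^*,y^*)$ are nonsingular whenever $F(x)=x$ and $G(x)=Mx$ with $M$ symmetric positive definite.*

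*Remark 11.* Lemma 3(ii) of [1] asserts nonsingularity with the function (2) for every matrix $A$. Its proof uses strict positivity of the partial derivatives of $\phi$, which fails at $(a,b)=(0,\mu)$. For $F(x)=x$, $x=0$, and all multipliers equal to $\mu$, the Newton matrix in [1] contains the rows $(0,A,0,0)$. These are dependent if $A$ has more than $n$ rows. Theorem 10 shows that, for a nonsimplicial proper cone, no other linear reformulation avoids singularity with this smoothing.

The main work is to prove $3\Rightarrow1$. We assume statement 3 through Lemma 14, and begin by linearizing $h$.

**Lemma 12.** *After a possible change of $s$ and $t$, there is a linear map $h_0:R^{2n+2s+t}\to R^{n+s+t}$ whose kernel $L$ has the following properties.*

*(i) If $d\in[0,1]^s$ and $0\ne p\in L$ satisfies $(1-d_i)a_i+d_ib_i=0$ for all $i$, then (5) holds.*

*(ii) For each $\zeta\in R^n$ there is exactly one $p(\zeta)\in L$ with $u-v=\zeta$ and $(a,b)$ complementary. It is continuous in $\zeta$, and its $u$-component is the Euclidean projection $\Pi_K\zeta$.*

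*Proof.* If $a_i^*>0$, the $i$th complementarity condition is locally $b_i=0$, and the gradient of the Fischer–Burmeister function there is $(0,1)$. Move this equation into $h$ and the variables $a_i,b_i$ into $y$. Treat $b_i^*>0$ similarly. We then have $a^*=b^*=0$, and complementary zeros of $h$ near $p^*$ still have $(u,v)\in\Gamma$. Put $h_0=h'(p^*)$.

Up to positive factors, the generalized gradients of the Fischer–Burmeister function at the origin are exactly the vectors $(1-d_i,d_i)$ with $0\le d_i\le1$. So (i) follows as in Lemma 4.

By (i), all generalized Jacobians of
$$\Psi(p)=(u-v,\ \Phi(0,a,b),\ h(p))$$
at $p^*$ are nonsingular. Clarke's inverse function theorem [19] gives a Lipschitz local inverse. Let $p_\tau=\Psi^{-1}(\tau\zeta,0,0)$ for small $\tau>0$. By Moreau's decomposition, its $u$-component is $\tau\Pi_K\zeta$. Any limit point of $(p_\tau-p^*)/\tau$ as $\tau\downarrow0$ is a complementary point of $L$ with $u=\Pi_K\zeta$ and $u-v=\zeta$.

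The same theorem applies at $0$ when $h$ is replaced by $h_0$ in $\Psi$. The resulting map is positively homogeneous, so it is a global homeomorphism. This gives uniqueness and continuity. $\square$

We parametrize the linear pieces of this system as in the abs-normal form of [20]. By Lemma 12(i), for each $d\in[0,1]^s$ the system
$$p\in L,\qquad u-v=\zeta,\qquad a_i-d_i(a_i-b_i)=\eta_i\quad(1\le i\le s) \tag{11}$$
has a unique solution. Write it as
$$u=J(d)\zeta+\sum_i\beta_i(d)\eta_i,\qquad a_i-b_i=\gamma_i(d)^T\zeta+\sum_kN_{ik}(d)\eta_k.$$
All coefficients are rational functions of $d$ without poles on the cube.

By (5), $\|J\zeta\|^2\le\zeta^TJ\zeta$. Hence $J$ and $I-J$ have norm at most one. A matrix of norm at most one has the same fixed vectors as its transpose, so
$$Jw=w\iff J^Tw=w,\qquad Jw=0\iff J^Tw=0. \tag{12}$$

Changing $d_k$ by $\delta$ within the cube amounts to adding $\delta(a_k-b_k)$ to $\eta_k$. Unique solvability gives $1-\delta N_{kk}\ne0$, and so this number is positive by continuity. With $\theta=\delta/(1-\delta N_{kk})$, the new coefficients are
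$$J^{\rm new}=J+\theta\beta_k\gamma_k^T,\qquad \beta_i^{\rm new}=\beta_i+\theta N_{ki}\beta_k. \tag{13}$$

**Lemma 13.** *(i) Suppose that $J(d)=I$. If $0<d_k<1$, then $\beta_k\gamma_k^T=0$. If $d_k\in\{0,1\}$ and $\gamma_k\ne0$, then $\beta_k$ is a nonnegative multiple of $(2d_k-1)\gamma_k$.*

*(ii) Let $\mathcal F$ be a face of the cube such that $\gamma_k\not\equiv0$ on $\mathcal F$ for each free index $k$. If $J(d)w=w$ on $\mathcal F$, then every $w^T\beta_i(d)$ is constant on $\mathcal F$.*

*Proof.* In (i), the bound $\|J^{\rm new}\|\le1$ and (13) give $\delta(\beta_k^T\zeta)(\gamma_k^T\zeta)\le0$ for all $\zeta$ and all feasible $\delta$. Both assertions follow.

In (ii), (12) and (13) give $(w^T\beta_k)\gamma_k\equiv0$ on $\mathcal F$ for each free $k$. Since the functions are rational, $w^T\beta_k\equiv0$. Now use the second formula in (13). $\square$

Let $f(\zeta)$ be the value of $a-b$ at $p(\zeta)$. Call $d$ *consistent with $\zeta$* if $d_if_i(\zeta)=\max\{f_i(\zeta),0\}$ for all $i$. In that case $p(\zeta)$ solves (11) with $\eta=0$.

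Consider the hyperplanes $\gamma_i(d)^\perp$, where $d$ is a vertex of the cube and $\gamma_i(d)\ne0$. A vertex $d$ consistent with one point of an open region of this arrangement is consistent with the whole region, by Lemma 12(ii). On that region,
$$f_i(\zeta)=\gamma_i(d)^T\zeta,\qquad \Pi_K\zeta=J(d)\zeta.$$
So $\Pi_K$ is piecewise linear, and $K$ is polyhedral.

Add the facet hyperplanes of $K$ and $K^\circ$ to the arrangement, and call its open regions *chambers*. On a chamber, each $f_i$ is either identically zero or nowhere zero. Indices of the first kind are the main difficulty, since their values $d_i$ are not determined. The next lemma deals with them.

**Lemma 14.** *Let $v\in K^\circ$, put $g=f(-v)$, and let $\bar d$ be a vertex consistent with $-v$. For a chamber $C\subset K$, let $d^C$ be the vertex consistent with $C$ that agrees with $\bar d$ wherever $f_i\equiv0$ on $C$. Put*
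$$\nu_i(C)=\begin{cases}|g_i|\,\beta_i(d^C),&\text{if }g_if_i<0\text{ on }C,\\0,&\text{otherwise}.\end{cases}$$
*Then $\nu_i=\nu_i(C)$ does not depend on $C$. On each $C$ it is a nonnegative multiple of $\nabla|f_i|$. Moreover, $\nu_i\in K^\circ$ and $\sum_i\nu_i=v$.*

*Proof.* We have $J(d^C)=I$. The point $p(-v)$ has $u=0$. It solves (11) for $d=d^C$, with $\eta_i=|g_i|$ if $g_if_i<0$ on $C$ and $\eta_i=0$ otherwise. Hence
$$v=\sum_i\nu_i(C). \tag{14}$$
By Lemma 13(i), $\nu_i(C)$ is a nonnegative multiple of $\nabla|f_i|$ on $C$. In particular, $\nu_i(C)^Tu\ge0$ on $C$.

It remains to prove independence of $C$, which then gives $\nu_i\in K^\circ$. It suffices to compare two chambers $C^\pm\subset K$ with a common wall. Let the wall lie in $\omega^\perp$, with $\pm\omega^Tu>0$ on $C^\pm$. Choose a point $w$ of the wall that lies on no other hyperplane of the arrangement. Write $d^\pm=d^{C^\pm}$. We claim that
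$$f_i(w)\ne0\quad\Longrightarrow\quad\beta_i(d^+)=\beta_i(d^-). \tag{15}$$

Fix such an index $i$. Let $\mathcal F$ be the face through $d^+$ whose free indices are those $k$ for which $f_k(w)=0$ and $f_k$ is nonzero on at least one of $C^\pm$. It contains $d^-$, and for each free $k$ we have $\gamma_k\ne0$ at $d^+$ or at $d^-$.

Every $d\in\mathcal F$ is consistent with the points of the wall near $w$. So $J(d)$ is the identity on $\omega^\perp$, and $\gamma_i(d)^Tw=f_i(w)$. By Lemma 13(ii), the number $c=w^T\beta_i(d)/f_i(w)$ is constant on $\mathcal F$. By Lemma 13(i),
$$\beta_i(d)=c\,\gamma_i(d)\qquad\text{whenever }d\in\mathcal F\text{ and }J(d)=I. \tag{16}$$

Form $\hat d^\pm\in\mathcal F$ from $d^\pm$ by giving each index with $f_k\equiv0$ on $C^\pm$ its value in $d^\mp$. Then $\hat d^\pm$ is still consistent with $C^\pm$, so $J$ and all $\gamma_k$ are unchanged. By (16), $\beta_i(\hat d^\pm)=\beta_i(d^\pm)$.

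The vertices $\hat d^+$ and $\hat d^-$ differ exactly where $f_k$ has opposite signs on $C^+$ and $C^-$. Let $\hat{\mathcal F}$ be the smallest face containing both. For small $\varepsilon>0$, consider
$$p(w+\varepsilon\omega)-p(w-\varepsilon\omega).$$
Its components $a_k,b_k$ are nonzero and of opposite signs for each free index $k$ of $\hat{\mathcal F}$. It therefore solves (11), with $\eta=0$, for some $d^0$ in the relative interior of $\hat{\mathcal F}$. It has $u=\zeta=2\varepsilon\omega$. Thus $J(d^0)\omega=\omega$, and so $J(d^0)=I$.

Changing one free coordinate at a time, Lemma 13(i) and (13) give $J\equiv I$ on the relative interior of $\hat{\mathcal F}$, and hence on $\hat{\mathcal F}$. Lemma 13(ii), applied to every vector of $R^n$, shows that $\beta_i$ is constant on $\hat{\mathcal F}$. This proves (15).

By (15), $\nu_i(C^+)=\nu_i(C^-)$ whenever $f_i(w)\ne0$. If $f_i(w)=0$, then $\nu_i(C^+)$ is a nonnegative multiple of $\omega$, and $\nu_i(C^-)$ is a nonnegative multiple of $-\omega$. By (14), the sums of these remaining terms agree on the two sides. So every one of them is zero. $\square$

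*Proof of Theorem 10.* $1\Rightarrow2$. Use (1) with $A$ square and nonsingular. The partial derivatives of $\phi$ in $a$ and $b$ are nonnegative and not both zero. So a solution of the homogeneous linearized equations has $u^Tv=a^Tb\le0$. Also, $(u,v)=0$ implies $(a,b)=0$. Nonsingularity follows as in Lemma 4.

$2\Rightarrow3$. At $\mu=1$ and $(a,b)=(\cos\alpha,\sin\alpha)$, the gradient of $\phi$ in $(a,b)$ is $(1-\cos\alpha,\,1-\sin\alpha)$. For $0\le\alpha\le\pi/2$ these vectors take every direction in $R_+^2$. Hence, up to positive row scaling, every element of $\partial H_0(0)$ is obtained from some $H'(z)$ with $\mu=1$ by deleting the first row and column. It is therefore nonsingular. Take $p^*=0$.

$3\Rightarrow1$. Let $\bar v$ generate an extreme ray of $K^\circ$. Choose a chamber $C'\subset-K^\circ$ whose closure contains $-\bar v$, and a vertex $\bar d$ consistent with $C'$. Apply Lemma 14 to $\bar v$ and $\bar d$. Since $\bar v$ is extreme, all $\nu_i$ are nonnegative multiples of $\bar v$.

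Fix $l$ with $\nu_l\ne0$. On every chamber in $K$, the function $f_l$ is a nonzero multiple of $\bar v^Tu$, with sign opposite to that of $g_l=f_l(-\bar v)$. On $C'$ it has the sign of $g_l$. Let $\gamma^*\ne0$ be its gradient on $C'$.

We show that every generator $\bar u$ of an extreme ray of $K$ with $\bar u^T\bar v>0$ is parallel to $\gamma^*$. Choose a chamber $C\subset K$ whose closure contains $\bar u$, and put
$$\mathcal I=\{k\mid f_k(\bar u)f_k<0\text{ on }C'\}.$$
Then $l\in\mathcal I$. Let $d'$ be the vertex consistent with $C'$ that agrees with $d^C$ wherever $f_k\equiv0$ on $C'$. We have $J(d')=0$ and $\gamma_l(d')=\gamma^*$.

Exchanging $u$ and $v$ preserves the conclusions of Lemma 12, with $K^\circ$ in place of $K$. It replaces $(\zeta,J,\beta_i,\gamma_i)$ by $(-\zeta,I-J,\beta_i,-\gamma_i)$. Apply Lemma 14 to the exchanged system, the vector $\bar u$, and the vertex $d^C$. Since $\bar u$ is extreme, $\beta_k(d')$ is a multiple of $\bar u$ for every $k\in\mathcal I$.

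Let $\mathcal G$ be the face through $d'$ with free indices $\mathcal I$. By (13), throughout $\mathcal G$ the vectors $\beta_k$ with $k\in\mathcal I$ and the range of $J$ lie in the span of $\bar u$. By (12), $J$ vanishes on $\bar u^\perp$. Using (13) again,
$$\beta_l(d)\,\gamma_l(d)^T\zeta=0\qquad\text{for all }d\in\mathcal G,\ \zeta\perp\bar u. \tag{17}$$

Next we check that $\beta_l\not\equiv0$ on $\mathcal G$. Let $d''\in\mathcal G$ agree with $d^C$ on $\mathcal I$, and suppose that $d''_k\ne d^C_k$. Then $k\notin\mathcal I$, so $d''_k=d'_k$. By the definition of $d'$, $f_k$ is nonzero on $C'$ and $d'_k=\bar d_k$. By the definition of $d^C$, $f_k$ is then nonzero on $C$, with the opposite sign. Since $k\notin\mathcal I$, we must have $f_k(\bar u)=0$.

Thus every point of the smallest face containing $d''$ and $d^C$ is consistent with $\bar u$, and $\gamma_k(d^C)\ne0$ for its free indices. Lemma 13(ii) gives
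$$\bar u^T\beta_l(d'')=\bar u^T\beta_l(d^C)=\bar u^T\nu_l/|g_l|>0.$$

By (17) and rationality, $\gamma_l(d)$ is a multiple of $\bar u$ throughout $\mathcal G$. Taking $d=d'$ shows that $\bar u$ is parallel to $\gamma^*$.

The vector $\gamma^*$ was chosen before $\bar u$. Hence each facet of $K$ misses exactly one extreme ray. Since $K$ is pointed, every extreme ray is missed by some facet, and the normal of that facet vanishes on all the other extreme rays. The extreme rays are therefore linearly independent, and $K$ is simplicial. $\square$

## 5. Conclusion

Under Assumption 3, the smallest smoothing Newton system for a cone has exactly the order of its smallest extended formulation. Nonconvex uses of complementarity conditions can save an exponential factor, as they do for the matching cone, but not within this class.

Nonsingularity of all generalized Jacobians at the apex is more restrictive. With scalar Fischer–Burmeister functions, it can be guaranteed for all positive definite data only on simplicial cones, whatever auxiliary variables and $C^1$ equations are added. A superlinear convergence theory for general polyhedral cones must therefore use weaker regularity hypotheses or other building blocks, such as the projection onto the cone.

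Neither theorem is a lower bound on the running time of all algorithms for the GCP. Whether Theorem 6 extends to nonlinear coupling equations, or holds without (A3), remains open.
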